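\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newcommand{\vb}{\overline{v}}
\newcommand{\htau}{\widehat{\tau}}

\begin{document}

\title{Closed-form Inference with Normal Critical Values for Sample Local Average Treatment Effects in Rerandomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Mahalanobis-distance based rerandomization, the weak-instrument robust confidence set for the sample local average treatment effect (LATE) has a non-normal critical value that changes with the hypothesized effect. The existing closed-form substitute can forfeit the whole gain from the design. This paper asks whether a closed form must be so costly, and shows that it need not be. We prove that the limiting distribution under rerandomization has lighter tails than the normal distribution \emph{with the same variance}, beyond an explicit point whose constant $\sqrt3$ cannot be lowered. Consequently, Fieller's quadratic inequality with the Morgan--Rubin variance factor and the normal critical value gives an asymptotically conservative 95\% confidence set. This holds for any number of covariates, any instrument strength and any acceptance probability up to $1/2$. No smaller variance factor is valid, and the corresponding statement at the 90\% level fails for every Mahalanobis threshold. We also show that the set with the exact critical value is always an interval or the complement of one.
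\end{abstract}

\section{Introduction}

When some units in an experiment do not take their assigned treatment, a common estimand is the average effect among the compliers in the sample, the sample local average treatment effect (LATE). If compliers are few, the Wald interval can undercover badly. The usual remedy is the confidence set of \citet{fieller} and \citet{ar}, or FAR set, whose design-based theory is due to \citet{ld17} and \citet{kang}. Under complete randomization this set solves a quadratic inequality.

\citet{zjz} extended the FAR set to Mahalanobis-distance based rerandomization (ReM). There the critical value is a quantile of a non-normal distribution that depends on the hypothesized effect, and the inequality is no longer quadratic. To recover a closed form, they used the largest standardized critical value over all hypothesized effects. With a single covariate, this amounts to ignoring the rerandomization. It is natural to ask what the exact set looks like, and whether some quadratic inequality keeps the gain from the design.

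The second question is about the tails of the limiting distribution under ReM. \citet{mr} found the factor $v$ by which ReM shrinks the part of the variance explained by the covariates. \citet{ldr} derived the limiting distribution and showed that its quantile ranges are no wider than those of the normal distribution with the \emph{unreduced} variance. \citet{bld} obtained a dispersive ordering against the same benchmark. \citet{wl} showed that a normal limit returns when the acceptance probability tends to zero suitably with the sample size. For a fixed design, we know of no result that justifies a normal critical value with the \emph{reduced} variance.

The closest inequalities in probability concern uniform distributions, which arise from ReM as the threshold tends to zero. \citet{htw} bound the tails of sums of independent symmetric uniform variables by about $1.35$ times the normal tail with the same variance. For a standardized coordinate of a uniform point on a sphere, with no noise added, the density ratio to the normal peaks at $\sqrt3$ \citep{df}. A confidence set needs the multiplier one, and needs it with an arbitrary amount of normal noise and a positive threshold.

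Our main result is such an inequality. It yields a closed-form FAR set, and identifies $v$ as the smallest valid variance factor at the usual levels and acceptance probabilities. With full compliance, it justifies the ordinary normal interval for the average treatment effect under ReM. We also determine the shape of the exact FAR set. That part is an application of a theorem of \citet{mere} on floating bodies, in the spirit of the geometric account of Fieller's theorem by \citet{vlf}.

Section 2 defines the estimand and Section 3 the design. Section 4 presents the results, and Section 5 evaluates them for one design. Section 6 discusses their limits. Proofs are in the Supplementary Materials.

\section{The Sample LATE}

There are $n$ units. Unit $i$ has assignment $Z_i\in\{0,1\}$, potential treatments received $W_i(0),W_i(1)\in\{0,1\}$, and potential outcomes $Y_i(0),Y_i(1)$, all indexed by its own assignment. We observe $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$. Only the assignments are random. We adopt the assumptions of \citet{air}.

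\begin{assumption}\label{assu}
(i) $W_i(1)\ge W_i(0)$ for all $i$, with strict inequality for some $i$; (ii) $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$.
\end{assumption}

Let $\tau_Y$ and $\tau_W$ be the averages of $Y_i(1)-Y_i(0)$ and $W_i(1)-W_i(0)$ over the $n$ units. The sample LATE is $\tau=\tau_Y/\tau_W$. The adjusted potential outcomes $A_i(z)=Y_i(z)-\tau W_i(z)$ have average effect zero, and we write $A_i=A_i(Z_i)$.

For any variable $Q$, let $\htau_Q$ be its mean in the treatment arm minus its mean in the control arm. The Wald estimator is $\htau_{Wald}=\htau_Y/\htau_W$.

\section{Experimental Design}

Unit $i$ has a vector $\bm x_i$ of $K\ge1$ covariates. The covariates are centered and have finite population covariance matrix $\mathbb S_{\bm x\bm x}$. ReM draws the assignment uniformly among those that have $n_1$ treated units and $n_0=n-n_1$ control units and satisfy
\[
\frac{n_1n_0}{n}\,\htau_{\bm x}^{\top}\mathbb S_{\bm x\bm x}^{-1}\htau_{\bm x}\le a.
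\]
Both $K$ and $a\in(0,\infty)$ are fixed.

Let $F_k$ and $f_k$ be the distribution function and density of $\chi^2_k$, and let $\Phi$ and $\phi$ be those of $N(0,1)$. The asymptotic acceptance probability is $p_a=F_K(a)$. Let $\bm D$ be a standard normal vector in $\mathbb R^K$ conditioned on $\|\bm D\|^2\le a$, and let $L$ be its first coordinate. Define
\[
v=\operatorname{Var}(L)=\frac{F_{K+2}(a)}{F_K(a)},\qquad \vb=\frac{a}{K+2}.
\]
The second number is the variance that $L$ would have if $\bm D$ were uniform on the ball. Lemma~\ref{lem:mom} shows that $v\le\vb$, that $\vb/v\to1$ as $a\to0$, and that $\vb/v<5/4$ whenever $p_a\le1/2$.

With $\varepsilon\sim N(0,1)$ independent of $L$, put
\[
X_{s,t}=\sqrt s\,\varepsilon+\sqrt t\,L\qquad(s,t\ge0).
\]
Its variance is $s+vt$. For $\alpha\in(0,1)$, let $q(s,t)$ be its $(1-\alpha/2)$th quantile, and let $z_{\alpha/2}=q(1,0)$.

\section{Inference under ReM}

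For a variable $Q$ and arm $z$, let $S^2_{Q(z)\backslash\bm x}$ be the sample variance of the residuals from the least squares regression of $Q_i$ on $(1,\bm x_i)$ in that arm. Let $\bm S_{Q(z),\bm x}$ be the sample covariance of $Q_i$ and $\bm x_i$ in that arm. Define
\[
V_\perp(Q)=\frac{S^2_{Q(1)\backslash\bm x}}{n_1}+\frac{S^2_{Q(0)\backslash\bm x}}{n_0},\qquad
V_\parallel(Q)=\frac{n_1n_0}{n}\left\|\mathbb S_{\bm x\bm x}^{-1/2}\left(\frac{\bm S_{Q(1),\bm x}}{n_1}+\frac{\bm S_{Q(0),\bm x}}{n_0}\right)\right\|^2 .
\]
Both are nonnegative quadratic forms in $Q$. They estimate the unexplained and explained parts of the variance of $\htau_Q$ under complete randomization.\footnote{The estimator of the explained part in \citet{zjz} can be negative. Replacing its within-arm covariance matrices of the covariates by $\mathbb S_{\bm x\bm x}$ gives $V_\parallel$. Under Condition~\ref{cond}, the two versions differ by $o_p(n^{-1})$ at $Q=A$.}

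\begin{condition}\label{cond}
As $n\to\infty$, (1) $n_1/n$ converges to a point of $(0,1)$; (2) the finite population covariance matrix of $(A_i(1),A_i(0),\bm x_i)$ converges, and the limit of $\mathbb S_{\bm x\bm x}$ is nonsingular; (3) $\max_i\|\bm x_i\|^2/n\to0$ and $\max_i|A_i(z)-\overline A(z)|^2/n\to0$ for $z=0,1$, where $\overline A(z)$ is the mean of $A_i(z)$; (4) the variance of $\sqrt n\,\htau_A$ under complete randomization has a positive limit.
\end{condition}

No lower bound on $\tau_W$ is imposed. Under Condition~\ref{cond} and ReM, Theorem 1 of \citet{ldr} and the consistency of within-arm sample covariances in their Appendix A4 give
\begin{equation}\label{eq:limit}
\sqrt n\,\htau_A\stackrel{d}{\to}X_{s,t},\qquad nV_\perp(A)\stackrel{p}{\to}s^+,\qquad nV_\parallel(A)\stackrel{p}{\to}t,
\end{equation}
for constants $s^+\ge s\ge0$ and $t\ge0$ with $s+t>0$. Here $s$ and $t$ are the unexplained and explained parts of the limit in (4), and $s^+=s$ if $A_i(1)=A_i(0)$ for all $i$.

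We call a confidence set \emph{valid} if its coverage rate for $\tau$ under ReM has limit inferior at least $1-\alpha$ along every sequence of finite populations satisfying Assumption~\ref{assu} and Condition~\ref{cond}.

\subsection{Existing Inference Procedures}

Inverting the test suggested by \eqref{eq:limit} gives what we call the exact FAR set,
\[
\widehat I_E=\left\{b:\ |\htau_Y-b\htau_W|\le h(b)\right\},\qquad h(b)=q\big(V_\perp(Y-bW),V_\parallel(Y-bW)\big).
\]
The word exact refers to the critical value; the justification is asymptotic.

Let $R^2(b)$ be $V_\parallel/(V_\perp+V_\parallel)$ evaluated at $Y-bW$, and let $R^{*2}=\inf_bR^2(b)$. In our notation, the closed-form relaxation of \citet{zjz} is
\begin{equation}\label{eq:star}
(\htau_Y-b\htau_W)^2\le q^2(1-R^{*2},R^{*2})\left\{V_\perp(Y-bW)+V_\parallel(Y-bW)\right\}.
\end{equation}
It credits the design only with its effect on the least predictable combination of $Y$ and $W$.

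For example, suppose that $K=1$ and that $V_\perp$ is positive definite on the combinations of $Y$ and $W$. Then $V_\parallel(Y-bW)$ is the square of an affine function of $b$, so $R^{*2}=0$ and \eqref{eq:star} does not depend on $a$. The same happens for any $K$ when the vectors inside the norms defining $V_\parallel(Y)$ and $V_\parallel(W)$ are proportional.

\subsection{The Shape of the Exact FAR Confidence Set}

A critical value that moves with $b$ could in principle split $\widehat I_E$ into many pieces, and a grid search can miss pieces of a confidence set \citep{sm}. The first theorem rules this out. Let $h_W=q(V_\perp(W),V_\parallel(W))$ be the critical value of the two-sided test of $\tau_W=0$ under ReM.

\begin{theorem}\label{thm:shape}
In every sample, the function $h$ is convex.\\
(i) If $|\htau_W|>h_W$, then $\widehat I_E$ is a compact interval containing $\htau_{Wald}$. It is at least as long as the Wald interval $\htau_{Wald}\pm h(\htau_{Wald})/|\htau_W|$.\\
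(ii) If $|\htau_W|\le h_W$, then $\widehat I_E$ is the complement of an open interval, which may be empty. That interval is bounded if $|\htau_W|<h_W$.
\end{theorem}

In case (i), bisection on each side of $\htau_{Wald}$ finds the whole set. Each step still requires a non-normal quantile. We next remove that requirement.

\subsection{A Normal Bound for the Critical Value}

The following theorem compares $X_{s,t}$ with the normal distribution that has the same variance.

\begin{theorem}\label{thm:tail}
For any $K\ge1$, $a\in(0,\infty)$, $s\ge0$, $t>0$ and $x>0$, let
\[
\Delta(x)=2\Phi\left(-\frac{x}{\sqrt{s+vt}}\right)-\Pr\left(|X_{s,t}|>x\right).
\]
(i) (Conservativeness) If $x^2\ge3(s+\vb t)$, then $\Delta(x)>0$.\\
(ii) (Accuracy) If $s>0$, then for every $x>0$,
\[
|\Delta(x)|\le\frac{0.28}{K+4}\left(\frac{vt}{s}\right)^2 .
\]
(iii) (Sharpness) For any $z\in(0,\sqrt3)$, we have $\Delta(z\sqrt{s+vt})<0$ when $t/s$ is sufficiently small. Hence the constant $3$ in (i) cannot be lowered for any $K$ and $a$.
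\end{theorem}

To prove part (i), we add normal noise until the distribution becomes normal, and show that the standardized tail probability rises throughout. Its derivative is positive exactly when a certain noncentral chi-square sum has a larger reversed hazard rate at $a$ than $\chi^2_{K+2}$ has. That comparison follows from an integral equation with a positive kernel.

\subsection{A Closed-form FAR Confidence Set}

For $w\ge0$, let $V_w=V_\perp+wV_\parallel$ and define
\begin{equation}\label{eq:Iw}
\widehat I_w=\left\{b:\ (\htau_Y-b\htau_W)^2\le z_{\alpha/2}^2V_w(Y-bW)\right\}.
\end{equation}
Both sides are quadratic in $b$, so this is an ordinary Fieller set. The choice $w=1$ ignores the design and equals \eqref{eq:star} when $R^{*2}=0$. The choice $w=v$ uses the variance under ReM.

\begin{theorem}\label{thm:far}
(i) (Asymptotic Conservativeness) Suppose that $z_{\alpha/2}^2\ge3$, which holds for $\alpha\le0.083$. For any $K$ and $a$, if $w\ge\max\{v,\,3\vb/z_{\alpha/2}^2\}$, then $\widehat I_w$ is valid and contains $\widehat I_E$ in every sample.\\
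(ii) (Efficiency) Suppose that $z_{\alpha/2}^2\ge3\vb/v$, which holds for every $K$ when $p_a\le1/2$ and $\alpha\le0.05$. Then
\[
\widehat I_w\text{ is valid if and only if }w\ge v.
\]
(iii) (Need for Restrictions) If $z_{\alpha/2}^2<3$, as for $\alpha=0.1$, then $\widehat I_v$ is not valid for any $K$ and $a$. For any $\alpha$, it is not valid when $K=1$ and $a$ is sufficiently large.
\end{theorem}

With full compliance, $W_i=Z_i$ and $\widehat I_v$ reduces to $\htau_Y\pm z_{\alpha/2}\sqrt{V_v(Y)}$. Thus a 95\% interval for the average treatment effect after ReM with $p_a\le1/2$ needs no simulated quantile.

When $R^{*2}=0$, the bound on $|\htau_Y-b\htau_W|$ in $\widehat I_v$ is $\{1-(1-v)R^2(b)\}^{1/2}$ times the bound in \eqref{eq:star}. This ratio can be arbitrarily small. At the other extreme, if $R^2(b)$ is constant, then \eqref{eq:star} equals $\widehat I_E$. Theorem~\ref{thm:tail}(ii) limits what $\widehat I_v$ can lose to $\widehat I_E$.

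\subsection{The Two-stage Procedure}

The two-stage procedure of \citet{zjz} can now be run with normal critical values throughout. Fix $p_+\in(0,1)$ and $\gamma\in(0,1/2]$, let $z_\gamma=\Phi^{-1}(1-\gamma)$, and define
\[
\widehat I_{TS}=
\begin{cases}
\htau_{Wald}\pm z_{\alpha/2}\sqrt{V_v(Y-\htau_{Wald}W)}\big/\htau_W,&\text{if }\htau_W>p_++z_\gamma\sqrt{V_v(W)},\\
\widehat I_v,&\text{otherwise.}
\end{cases}
\]

\begin{proposition}\label{prop:ts}
Under Assumption~\ref{assu}, Condition~\ref{cond} and ReM, $\widehat I_{TS}$ and $\widehat I_v$ have the same limiting coverage rate. In particular, $\widehat I_{TS}$ is valid when $p_a\le1/2$ and $\alpha\le0.05$.
\end{proposition}

As in the original procedure, this statement holds $p_+$ fixed while $n$ grows. The validity of $\widehat I_v$ itself involves no such constant.

\section{Numerical Illustration}

Take $K=5$ and $p_a=0.01$. Then $a\approx0.554$, $\vb\approx0.0792$ and $v\approx0.0778$. By Theorem~\ref{thm:far}, $\widehat I_v$ is valid if $z_{\alpha/2}^2\ge3.06$ and is not valid if $z_{\alpha/2}^2<3$.

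Suppose that the covariates explain half of the variance and that the variance estimator is consistent, so that $t=s=s^+$. By Theorem~\ref{thm:tail}, the limiting coverage rate of the 95\% set $\widehat I_v$ lies between $95\%$ and $95.02\%$. At the true effect, its limiting critical value for $|\htau_A|$ is about $27\%$ smaller than that of $\widehat I_1$.

A loss of this size is visible in the simulations of \citet{zjz}, where the covariates act on the outcome and on the treatment received through a common index. For $\tau_W=0.5$ under ReM, their Table 2 reports median lengths of $5.06$ for their FAR set and $3.55$ for the Wald interval. Under complete randomization, the corresponding lengths are $5.21$ and $5.10$.

\section{Discussion}

At the 95\% level and the usual acceptance probabilities, the FAR set under ReM can be computed just as under complete randomization, after multiplying the explained variance by $v$. Our results concern the analysis without regression adjustment. With adjustment, the limit is already normal and at least as concentrated \citep{ld20}.

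The tail inequality depends on the form of the balance criterion, and does not follow from symmetry and convexity alone. Suppose that $K=3$ and that the standardized imbalance is confined to a shrinking $\ell_1$ ball. Its rescaled first coordinate has limiting density $\frac32(1-|x|)^2$ on $[-1,1]$, and exceeds $1.96$ standard deviations in absolute value with probability $(1-1.96/\sqrt{10})^3\approx0.055$.

Two questions remain open. For fixed $K$ and $a$, we have not determined whether $\widehat I_v$ is valid in the range $3\le z_{\alpha/2}^2<3\vb/v$, which vanishes as $a\to0$. We also do not know whether a similar inequality holds for general quadratic-form criteria or for tiers of covariates.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
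\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

\section{Lemmas and Their Proofs}

We use the identities $F_k-F_{k+2}=2f_{k+2}$ and $yf_k(y)=kf_{k+2}(y)$, and the convention $\chi^2_0=0$. The first lemma concerns the variance of $L$ and its fourth cumulant $c_4=EL^4-3v^2$.

\begin{lemma}\label{lem:mom}
(i) $v\le\vb$ and $-6v^2/(K+4)\le c_4<0$.\\
(ii) $\vb/v\to1$ as $a\to0$. If $a\le K$, and in particular if $p_a\le1/2$, then $\vb/v<5/4$.
\end{lemma}

\noindent\textbf{Proof.} (i) The density of $\bm D$ is a nonincreasing function of the norm. Hence $\bm D$ is uniform on a centered ball whose radius $R\le\sqrt a$ is random. The moments of the uniform distribution give
\[
v=\frac{ER^2}{K+2}\le\vb,\qquad EL^4=\frac{3ER^4}{(K+2)(K+4)}\ge\frac{3(K+2)}{K+4}v^2,
\]
which yields the lower bound on $c_4$.

By spherical symmetry, $EL^4=3E\|\bm D\|^4/\{K(K+2)\}=3F_{K+4}(a)/F_K(a)$. Therefore
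\[
c_4=3v\left\{\frac{F_{K+4}(a)}{F_{K+2}(a)}-\frac{F_{K+2}(a)}{F_K(a)}\right\}.
\]
This is negative because $F_{k-2}/F_k=1+2f_k/F_k$, and $F_k(a)/f_k(a)=\int_0^a(y/a)^{k/2-1}e^{(a-y)/2}dy$ is strictly decreasing in $k$.

(ii) The expansion $F_{K+2}=2\sum_{j\ge1}f_{K+2+2j}$ gives
\[
\frac{\vb}{v}=\frac{a}{K+2}+\frac1S,\qquad S=1+\frac{a}{K+4}+\frac{a^2}{(K+4)(K+6)}+\cdots,
\]
which tends to $1$ as $a\to0$. The number $Kv/a$ is the mean of the density proportional to $u^{K/2-1}e^{-au/2}$ on $(0,1)$. It decreases in $a$, so $\vb/v$ increases in $a$, and it suffices to consider $a=K$. The first five terms of $S$ then sum to
\[
\frac{4(K+2)}{K+10}+\frac{(K^2-4)^2+112K+368}{(K+4)(K+6)(K+8)(K+10)}.
\]
Hence $\vb/v<K/(K+2)+(K+10)/\{4(K+2)\}=5/4$. Finally, $p_a\le1/2$ implies $a\le K$, because the median of $\chi^2_K$ is below its mean.\hfill$\square$

\medskip
The next lemma is the main step. Fix $\rho\in(0,1)$, $\theta=1-\rho$ and $m\ge0$. For $j\ge1$ and $k\ge0$, let
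\[
Q_{j,k}=\left(\sqrt m+\sqrt\theta\,\varepsilon\right)^2+\theta\chi^2_{j-1}+\chi^2_k,
\]
with independent summands. Its Laplace transform is
\[
\Lambda_{j,k}(u)=(1+2\theta u)^{-j/2}(1+2u)^{-k/2}\exp\left(-\frac{mu}{1+2\theta u}\right).
\]
Let $P_{j,k}$ and $p_{j,k}$ be its distribution function and density. On $(0,\infty)$, the density $p_{j,k}(y)$ is positive and equals $y^{(j+k)/2-1}$ times an entire function that is positive at zero. Indeed, central and noncentral chi-square densities have this form, and convolution preserves it. For $j\ge3$, the density thus vanishes at zero and has a locally integrable derivative. Differentiation therefore commutes with convolution, and multiplies the Laplace transform by $u$.

\begin{lemma}\label{lem:haz}
If $m\ge3\rho(\theta+\rho\vb)$, then
\[
\frac{p_{3,K-1}(a)}{P_{3,K-1}(a)}>\frac{f_{K+2}(a)}{F_{K+2}(a)}.
\]
\end{lemma}

\noindent\textbf{Proof.} Write $m=3\rho(\theta+\rho\eta)$, so that $\eta\ge\vb$ and $a\le(K+2)\eta$. Define
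\[
G_{j,k}=\eta\left(p_{j,k}+2p_{j,k}'\right)-p_{j,k}.
\]

\emph{Step 1: an identity.} The function $yp_{3,k}(y)$ has Laplace transform $-\Lambda_{3,k}'(u)$, and
\begin{align*}
-(1+2u)\frac{\Lambda_{3,k}'(u)}{\Lambda_{3,k}(u)}
&=k+\frac{3\theta(1+2u)}{1+2\theta u}+\frac{m(1+2u)}{(1+2\theta u)^2}\\
&=k+3+\frac{m(1+2u)-3\rho(1+2\theta u)}{(1+2\theta u)^2}
=k+3+\frac{3\rho^2\{\eta(1+2u)-1\}}{(1+2\theta u)^2}.
\end{align*}
Multiply by $\Lambda_{3,k}$, note that $\Lambda_{3,k}/(1+2\theta u)^2=\Lambda_{7,k}$, and invert the transforms. This gives
\begin{equation}\label{eq:id}
y\left\{p_{3,k}(y)+2p_{3,k}'(y)\right\}-(k+1)p_{3,k}(y)=3\rho^2G_{7,k}(y)\qquad(y>0).
\end{equation}

\emph{Step 2: positivity for $k=K+1$.} Multiplying \eqref{eq:id} by $\eta$ and rearranging, we obtain
\begin{equation}\label{eq:volterra}
y\,G_{3,K+1}(y)=\{(K+2)\eta-y\}\,p_{3,K+1}(y)+3\rho^2\eta\,G_{7,K+1}(y).
\end{equation}
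Here $G_{7,K+1}$ is the convolution of $G_{3,K+1}$ with the density of $\theta\chi^2_4$. The function $G_{3,K+1}$ is positive for small $y>0$, because $p_{3,K+1}'/p_{3,K+1}\to\infty$ as $y\downarrow0$.

Suppose that $G_{3,K+1}$ had a first zero $y_0\in(0,a]$. Then $G_{7,K+1}(y_0)>0$ by the convolution formula, and $(K+2)\eta-y_0\ge0$. The right side of \eqref{eq:volterra} would be positive at $y_0$ and the left side zero, a contradiction. Hence $G_{3,K+1}$ is positive on $(0,a]$, and so is $G_{7,K+1}$.

Since $G_{7,K+1}$ is also the convolution of $G_{7,K-1}$ with $f_2(y)=e^{-y/2}/2$, it follows that
\begin{equation}\label{eq:Gamma}
\Gamma(y):=\int_0^ye^{r/2}G_{7,K-1}(r)\,dr=2e^{y/2}G_{7,K+1}(y)>0\qquad(0<y\le a).
\end{equation}

\emph{Step 3: the comparison for $k=K-1$.} Let $\ell=p_{3,K-1}/f_{K+2}$, which is smooth on $[0,a]$. Since $f_{K+2}(y)$ is proportional to $y^{K/2}e^{-y/2}$, identity \eqref{eq:id} says that
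\[
\ell'(y)=\frac{3\rho^2G_{7,K-1}(y)}{2yf_{K+2}(y)}=C\,y^{-(K+2)/2}\,\Gamma'(y)
\]
for a constant $C>0$. Put $\omega(y)=y^{-(K+2)/2}F_{K+2}(y)$. This function is proportional to $\int_0^1u^{K/2}e^{-yu/2}du$, so it is positive, smooth and decreasing. Two integrations by parts and \eqref{eq:Gamma} give
\begin{align*}
\ell(a)F_{K+2}(a)-P_{3,K-1}(a)&=\int_0^a\ell'(y)F_{K+2}(y)\,dy=C\int_0^a\omega(y)\Gamma'(y)\,dy\\
&=C\omega(a)\Gamma(a)-C\int_0^a\omega'(y)\Gamma(y)\,dy>0.
\end{align*}
This is the claim.\hfill$\square$

\medskip
The last lemma turns this comparison into a bound on the slope of the log density.

\begin{lemma}\label{lem:score}
For $s>0$, let $g_s$ be the density of $X_{s,1}$. If $x>0$ and $x^2\ge3(s+\vb)$, then
\[
-\frac{g_s'(x)}{g_s(x)}>\frac{x}{s+v}.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\rho=1/(1+s)$ and $\theta=1-\rho$, and let $g$ be the density of $X_{\theta,\rho}=\sqrt\rho\,X_{s,1}$. After rescaling, the claim is that $-g'(x)/g(x)>x/(\theta+\rho v)$ when $x>0$ and $x^2\ge3(\theta+\rho\vb)$.

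Let $\bm N$ be an unconditioned standard normal vector in $\mathbb R^K$, independent of $\varepsilon$. The variable $\sqrt\theta\,\varepsilon+\sqrt\rho\,N_1$ is standard normal. Given that it equals $x$, we have $N_1\sim N(\sqrt\rho\,x,\theta)$, so $\|\bm N\|^2$ is distributed as $Q_{1,K-1}$ with $m=\rho x^2$. By Bayes' rule,
\[
g(x)=\phi(x)P_{1,K-1}(a)/F_K(a),\qquad m=\rho x^2 .
\]
The transforms satisfy $\Lambda_{1,k}=(1+2\theta u)\Lambda_{3,k}$ and $\partial\Lambda_{1,k}/\partial m=-u\Lambda_{3,k}$. With $P=P_{3,K-1}(a)$ and $p=p_{3,K-1}(a)$, these give the usual noncentral chi-square relations
\[
P_{1,K-1}(a)=P+2\theta p,\qquad \frac{\partial}{\partial m}P_{1,K-1}(a)=-p .
\]
Therefore
\[
-\frac{g'(x)}{g(x)}=x+\frac{2\rho xp}{P+2\theta p}=\frac{x}{\theta+\rho P/(P+2p)}.
\]
When $x^2\ge3(\theta+\rho\vb)$, Lemma~\ref{lem:haz} applies and yields
\[
\frac{P}{P+2p}<\frac{F_{K+2}(a)}{F_{K+2}(a)+2f_{K+2}(a)}=v,
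\]
which completes the proof.\hfill$\square$

\section{Proofs of Theorems and Propositions}

\noindent\textbf{Proof of Theorem \ref{thm:shape}.} We use the theorem of \citet{mere} in the following form. If $\bm\xi$ is uniform on an origin-symmetric convex body in $\mathbb R^d$ and $1/2<p<1$, then the $p$th quantile of $\bm u^\top\bm\xi$ is a convex function of $\bm u\in\mathbb R^d$. It is the support function of the floating body.

For $\bm u\in\mathbb R^2$, write $V_\perp(u_1Y+u_2W)=\|\bm B_1\bm u\|^2$ and $V_\parallel(u_1Y+u_2W)=\|\bm B_2\bm u\|^2$, where $\bm B_1$ is $2\times2$ and $\bm B_2$ is $K\times2$. Hold these matrices fixed and let $\nu(\bm u)=q(\|\bm B_1\bm u\|^2,\|\bm B_2\bm u\|^2)$. By spherical symmetry, $\nu(\bm u)$ is the $(1-\alpha/2)$th quantile of $(\bm B_1\bm u)^\top\bm\varepsilon+(\bm B_2\bm u)^\top\bm D$, where $\bm\varepsilon\sim N(\bm0,\bm I_2)$ is independent of $\bm D$.

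Take $(\bm e,\bm d)$ uniform on the symmetric convex body
\[
\left\{(\bm e,\bm d)\in\mathbb R^M\times\mathbb R^K:\ \|\bm d\|^2\le a,\ \|\bm e\|^2+\|\bm d\|^2\le M\right\}.
\]
The density of $(e_1,e_2,\bm d)$ is proportional to $\{1-(e_1^2+e_2^2+\|\bm d\|^2)/M\}_+^{(M-2)/2}$ on $\|\bm d\|^2\le a$. Hence this vector converges in distribution to $(\bm\varepsilon,\bm D)$ as $M\to\infty$. The quantiles of its linear combinations converge, because the limiting quantiles are unique. Thus $\nu$ is convex. It is also even and positively homogeneous, so it is a seminorm.

It follows that $h(b)=\nu(1,-b)$ is convex and Lipschitz with constant $\nu(0,1)=h_W$, and that $h(b)/|b|\to h_W$ as $|b|\to\infty$. The complement of $\widehat I_E$ is the union of the disjoint sets
\[
J_\pm=\{b:\ \pm(\htau_Y-b\htau_W)-h(b)>0\}.
\]
Each is an open interval, being the positivity set of a concave function.

(i) If $|\htau_W|>h_W$, one of $J_\pm$ contains all large $b$ and the other contains all very negative $b$. Neither contains $\htau_{Wald}$, so $\widehat I_E$ is a compact interval containing it. Let $h_0=h(\htau_{Wald})$, and let $c$ be a subgradient of $h$ at that point, so that $|c|\le h_W$. Since $h(\htau_{Wald}+d)\ge h_0+cd$, the set contains $\htau_{Wald}+d$ whenever
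\[
-\frac{h_0}{|\htau_W|+c}\le d\le\frac{h_0}{|\htau_W|-c}.
\]
This range has length at least $2h_0/|\htau_W|$.

(ii) Suppose that $b_1\in J_+$ and $b_2\in J_-$. Adding the two defining inequalities gives
\[
(b_2-b_1)\htau_W>\nu(1,-b_1)+\nu(-1,b_2)\ge|b_2-b_1|h_W,
\]
so $|\htau_W|>h_W$. Hence at most one of $J_\pm$ is nonempty when $|\htau_W|\le h_W$. If $|\htau_W|<h_W$, every $b$ of large absolute value lies in $\widehat I_E$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:tail}.} By scaling, we may take $t=1$.

\noindent\textbf{Proof of Part (i).} Let $z=x/\sqrt{s+v}$. For $r\ge s$, put $x_r=z\sqrt{r+v}$ and $T(r)=\Pr(|X_{r,1}|>x_r)$. Since $\vb\ge v$, the hypothesis implies $z^2\ge3$. Hence
\[
x_r^2=x^2+z^2(r-s)\ge3(r+\vb)\qquad(r\ge s).
\]
The density satisfies the heat equation $\partial g_r/\partial r=g_r''/2$. Using symmetry and Lemma~\ref{lem:score}, we get, for $r>s$,
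\[
T'(r)=-g_r'(x_r)-\frac{x_r}{r+v}\,g_r(x_r)>0 .
\]
The function $T$ is continuous on $[s,\infty)$, and $T(r)\to2\Phi(-z)$ as $r\to\infty$. Thus $T(s)<2\Phi(-z)$.

\noindent\textbf{Proof of Part (ii).} Let $U\sim N(0,v)$ and
\[
\psi(u)=\Phi\left(\frac{u-x}{\sqrt s}\right)+\Phi\left(\frac{-u-x}{\sqrt s}\right),
\]
so that $\Delta(x)=E\psi(U)-E\psi(L)$. The moments of $U$ and $L$ agree up to order three. Taylor's formula with integral remainder therefore gives
\[
\Delta(x)=\int\psi^{(4)}(u)\Pi(u)\,du,\qquad \Pi(u)=\frac{E(U-u)_+^3-E(L-u)_+^3}{6}.
\]
The same formula applied to $u^4$ gives $\int\Pi=-c_4/24$.

The ratio of the density of $L$ to that of $U$ is proportional to $e^{(1/v-1)u^2/2}F_{K-1}(a-u^2)$. It is log-concave in $u^2$, because chi-square distribution functions are log-concave. The difference of the two densities thus changes sign at most four times. Its first four iterated integrals vanish at both $\pm\infty$, because the moments agree. Each integration therefore removes at least one sign change, and $\Pi$ has constant sign.

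Finally, $\sup|\phi'''|<0.551$, the supremum being attained at $u^2=3-\sqrt6$. With Lemma~\ref{lem:mom}(i),
\[
|\Delta(x)|\le\frac{2(0.551)}{s^2}\cdot\frac{|c_4|}{24}\le\frac{0.28}{K+4}\cdot\frac{v^2}{s^2}.
\]

\noindent\textbf{Proof of Part (iii).} Take $x=z\sqrt{s+v}$ and let $s\to\infty$. Odd moments of $U$ and $L$ vanish, $\sup|\psi^{(6)}|=O(s^{-3})$, and $x/\sqrt s=z+O(s^{-1})$. Expanding $\psi$ at zero gives
\[
\Delta(x)=-\frac{c_4}{24}\psi^{(4)}(0)+O(s^{-3})=-\frac{c_4}{12s^2}(z^3-3z)\phi(z)+O(s^{-3}).
\]
Since $c_4<0$, this is negative for large $s$ when $0<z<\sqrt3$. The last assertion follows because $x^2/(s+\vb)\to z^2$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:far}.} Write $z=z_{\alpha/2}$. By \eqref{eq:limit} and Slutsky's theorem,
\begin{equation}\label{eq:cover}
\Pr(\tau\notin\widehat I_w)\to\Pr\left(|X_{s,t}|>z\sqrt{s^++wt}\right).
\end{equation}
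For the negative statements, we note that every ratio $t/s\in(0,\infty)$ occurs with $s^+=s$. Let all units be compliers and let $n_1=\lfloor n/2\rfloor$. Let $(\zeta_i,\bm x_i)$ cycle through $\{-1,1\}^{K+1}$ before centering, and set $Y_i(1)=Y_i(0)=\zeta_i+\beta x_{i1}$. Then $\tau=0$, Condition~\ref{cond} holds, $s^+=s=4$ and $t=4\beta^2$.

\noindent\textbf{Proof of Part (i).} For any $s\ge0$ and $t>0$, the number $x=z\sqrt{s+wt}$ satisfies $x^2\ge3(s+\vb t)$ and $x\ge z\sqrt{s+vt}$. Theorem~\ref{thm:tail}(i) gives $\Pr(|X_{s,t}|>x)\le\alpha$, and this bound is immediate when $t=0$. Validity follows from \eqref{eq:cover} and $s^+\ge s$. The same bound says that $q(s,t)\le z\sqrt{s+wt}$ for all $s,t\ge0$, so $\widehat I_E\subseteq\widehat I_w$.

\noindent\textbf{Proof of Part (ii).} If $p_a\le1/2$ and $\alpha\le0.05$, Lemma~\ref{lem:mom}(ii) gives $3\vb/v<3.75<z^2$. Whenever $z^2\ge3\vb/v$, part (i) shows that every $w\ge v$ is valid.

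Now let $w<v$ and $s^+=s$. By Theorem~\ref{thm:tail}(ii), as $t/s\to0$ the limit in \eqref{eq:cover} equals
\[
2\Phi\left(-z\sqrt{\frac{s+wt}{s+vt}}\right)+O\left(\frac{t^2}{s^2}\right)=\alpha+z\phi(z)(v-w)\frac ts+O\left(\frac{t^2}{s^2}\right).
\]
It exceeds $\alpha$ for small positive $t/s$.

\noindent\textbf{Proof of Part (iii).} The first statement follows from \eqref{eq:cover} with $s^+=s$ and Theorem~\ref{thm:tail}(iii).

For the second, let $K=1$ and $\delta=2\Phi(-\sqrt a)$. Then $1-v=2\sqrt a\,\phi(\sqrt a)/(1-\delta)$. As $a\to\infty$, we have $v\to1$ and $\delta=o(1-v)$. Hence, for large $a$,
\[
\Pr\left(|L|>z\sqrt v\right)=\frac{2\Phi(-z\sqrt v)-\delta}{1-\delta}=\alpha+z\phi(z)(1-v)+o(1-v)>\alpha .
\]
By continuity, the limit in \eqref{eq:cover} with $w=v$ and $s^+=s$ exceeds $\alpha$ when $t/s$ is large.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:ts}.} Let $\widetilde b=\htau_{Wald}$ if the Wald interval is reported, and let $\widetilde b=\tau$ otherwise. In both cases, $\tau\in\widehat I_{TS}$ if and only if $\htau_A^2\le z_{\alpha/2}^2V_v(Y-\widetilde bW)$. The Wald interval is reported only when $\htau_W>p_+$, so $|\widetilde b-\tau|\le|\htau_A|/p_+=o_p(1)$.

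Because $W$ is binary and the within-arm covariance matrices of the covariates are bounded, the Cauchy--Schwarz inequality gives $nV_v(W)=O_p(1)$. Since $\sqrt{V_v}$ is a seminorm,
\[
\left|\sqrt{nV_v(Y-\widetilde bW)}-\sqrt{nV_v(A)}\right|\le|\widetilde b-\tau|\sqrt{nV_v(W)}=o_p(1).
\]
Thus \eqref{eq:cover} with $w=v$ also holds for $\widehat I_{TS}$, and Theorem~\ref{thm:far}(ii) completes the proof.\hfill$\square$

\end{document}
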